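# A representer theorem for the depth of deep spline networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The representer theorem for deep splines bounds the number of knots per neuron, but takes the number of layers as given. We ask how many layers an optimal network actually uses. We keep the unit-norm weights and the second-order total-variation penalty, and also charge each activation for its Lipschitz constant. For $M$ polynomially conditioned data points, we prove that all but $O(\log^2M/\log\log M)$ layers of every minimizer reduce exactly to one affine neuron. The bound does not depend on the prescribed depth, the widths, or the input dimension. Its order is sharp, already for univariate data and width two.

## 1. Introduction

A feedforward network is fitted to data $(\boldsymbol x_m,y_m)_{m=1}^M$ after its node descriptor $(N_0,\dots,N_L)$ has been chosen. If the descriptor is too generous, one would like the regularizer to discard the surplus.

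### 1.1 Representer theorems at fixed depth

Unser (2019) penalized the second-order total variation of each activation and showed that a minimizer, if there is one, can be taken to have linear-spline activations with at most $M-2$ knots. He observed that a layer without knots can be merged with its neighbor, and suggested that training might suppress layers in this way.

Aziznejad et al. (2020) obtained existence by also penalizing the affine part of the activations. Other representer theorems bound the widths of deep networks (Parhi and Nowak, 2022; Jacot et al., 2022; Nakhleh and Nowak, 2026). In all of them, $L$ is fixed in advance.

### 1.2 Very deep networks

Norm control is known to make many layers *approximately* redundant. Golowich et al. (2018) show that some layer can be replaced by a rank-one layer at the price of a small error. Jacot (2023) shows that, under weight decay, most weight matrices lie within $O(L^{-1/2})$ of a low-rank matrix.

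For neural ODEs whose loss is integrated along the depth, Esteve-Yagüe and Geshkovski (2023) prove that $\ell_1$-penalized controls vanish after a data-dependent time. Hebiri and Lederer (2020) design a penalty specifically for merging layers. We know of no earlier result that bounds the number of layers used by an exact minimizer polylogarithmically in $M$.

### 1.3 Road map

Section 2 proves such a bound for deep splines (Theorem 4) and states a matching lower bound (Theorem 5). Section 3 discusses consequences and limitations. The appendices contain the remaining proofs.

## 2. From deep splines to few layers

### 2.1 Choice of regularization functional

We use Unser's architecture with scalar output ($N_L=1$):
$$
\boldsymbol v_0=\boldsymbol x,\qquad z_{j,\ell}=\mathbf u_{j,\ell}^T\boldsymbol v_{\ell-1},\qquad v_{j,\ell}=\sigma_{j,\ell}(z_{j,\ell}),\qquad f=v_{1,L}.
$$
The vectors $\mathbf u_{j,\ell}$ have unit Euclidean norm, and each activation has finite $\mathrm{TV}(\sigma)=\|\mathrm D^2\sigma\|_{\mathcal M}$, the total variation of $\sigma'$.

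Since $\mathrm{TV}$ does not control the gain of a neuron, we fix $\beta>0$ and set
$$
\|\sigma\|=\mathrm{Lip}(\sigma)+\beta\,\mathrm{TV}(\sigma),\qquad c_\ell=\sum_j\|\sigma_{j,\ell}\|.
$$
Lipschitz control and $\mathrm{TV}$ are also combined by Aziznejad et al. (2022) and Ducotterd et al. (2024). The training problem is
$$
\min_{(\mathbf u_{j,\ell}),(\sigma_{j,\ell})}\ \frac1M\sum_{m=1}^ME\big(y_m,f(\boldsymbol x_m)\big)+\lambda\sum_{\ell=1}^Lc_\ell. \tag{1}
$$
We assume either that $E\ge0$ is 1-Lipschitz in its second argument with $E(y,y)=0$, or that $E$ is the squared error and $|y_m|\le1$.

For coercive $E$, minimizers exist by the Arzelà–Ascoli theorem, after shifting the hidden outputs to vanish at $\boldsymbol x_1$. As in Unser's proof, replacing each activation by its linear interpolant on the data gives another minimizer.

Because $\|\sigma(\kappa\,\cdot+b)\|=\|\kappa\sigma+b\|=|\kappa|\|\sigma\|$, scale factors can be moved between layers. The least value of $\sum_\ell c_\ell$ over these rescalings is $LP^{1/L}$, where
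$$
P=P(f)=\prod_\ell c_\ell .
$$
A minimizer therefore has the least $P$ among networks with the same descriptor and the same values on the data.

A neuron is *active* if its activation is not constant. A layer is *thin* if it has at most one active neuron, and *wide* otherwise. A thin layer with affine activations is a *wire*. The **effective depth** is the number of layers that are not wires.

### 2.2 Supporting results

Until Appendix B, the constants $C$ depend only on $\beta$. We write $V(g)=\mathrm{Lip}(g)+\frac12\mathrm{TV}(g)$. The following lemmas are proved in Appendix A.

**Lemma 1 (Composition).** *We have*
$$
\mathrm{TV}(\sigma\circ g)\le\mathrm{Lip}(\sigma)\mathrm{TV}(g)+\mathrm{TV}(\sigma)V(g),
$$
*and $V(g)$ can be replaced by $\mathrm{Lip}(g)$ if $g$ is monotone. Consequently, $V(\sigma\circ g)\le V(\sigma)V(g)$, $\|\sigma\circ g\|\le C\|\sigma\|\|g\|$, and*
$$
\|\sigma\circ g\|\le\|\sigma\|\|g\|-\mathrm{TV}(\sigma)\mathrm{TV}(g)\cdot\begin{cases}\beta^2,&g\text{ monotone},\\ \beta^2-\beta/2,&\text{in general}.\end{cases} \tag{2}
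$$

**Lemma 2 (One-neuron competitor).** *If $|y_m-y_{m'}|\le\Lambda|\boldsymbol x_m-\boldsymbol x_{m'}|$ for all $m,m'$, then every descriptor admits an interpolant with $P\le CM^4\Lambda$.*

In each layer, we give the index 1 to a neuron of largest Lipschitz constant and call it the *leader*. The others are *side neurons*. Let $t_\ell$ be their fraction of $c_\ell$, and let $\mathbf u^\perp$ be the part of a weight vector that reads them.

**Lemma 3 (Alignment).** *If $P>0$ is minimal among the representations of $f$ with the given descriptor, then $|\mathbf u_{1,\ell}^\perp|^2\le t_{\ell-1}+t_\ell$ for $\ell\ge2$.*

### 2.3 Representer theorem for depth

**Theorem 4 (Suppression of layers).** *Let $M\ge2$, $|\boldsymbol x_m|\le1$, and $|y_m-y_{m'}|\le\Lambda|\boldsymbol x_m-\boldsymbol x_{m'}|$ with $\Lambda\ge1$. Let $0<\lambda\le1$ and $\gamma=16M\Lambda/\lambda$. For any node descriptor, let $f$ be either*

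*(i) a minimizer of (1), or*

*(ii) an interpolant of least $\sum_\ell c_\ell$, where $|y_m-y_{m'}|\ge\lambda$ for $m\ne m'$.*

*Then the effective depth of $f$ is at most*
$$
C\,\log M\;\frac{\log\gamma}{\log\log\gamma}.
$$

**Proof.** If $f$ is constant on the data, then its penalty is zero and all layers are wires. We exclude this case.

*Step 1: Stability.* Comparison with Lemma 2 gives $P\le CM^4\Lambda$. We claim that every network $g$ with the same descriptor satisfies
$$
P-P(g)\le\Gamma\eta,\qquad\eta=\max_m|f(\boldsymbol x_m)-g(\boldsymbol x_m)|,\qquad\Gamma=C\gamma^5. \tag{3}
$$
We may assume that $P(g)<P$ and $\eta\le\lambda/4$.

In case (i), the data term of $g$ exceeds that of $f$ by at most $3\eta$. (For the squared error, the data term of $f$ is at most 1.) Concavity and optimality give
$$
\lambda P^{1/L-1}\big(P-P(g)\big)\le\lambda L\big(P^{1/L}-P(g)^{1/L}\big)\le3\eta .
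$$
In case (ii), the linear spline $\phi$ with $\phi(g(\boldsymbol x_m))=y_m$ has slopes $1+O(\eta/\lambda)$. Composing it with the last activation of $g$ gives an interpolant, so $P\le(1+CM\eta/\lambda)P(g)$ by Lemma 1. Both inequalities imply (3).

*Step 2: The total defect is logarithmic.* Write $f=PF$, where all layers of $F$ have $c_\ell=1$. Define
$$
d_\ell=1-\mathrm{Lip}(\sigma_{1,\ell})=t_\ell+\beta\,\mathrm{TV}(\sigma_{1,\ell}).
$$
Layer $\ell$ has Lipschitz constant at most $(\sum_j\mathrm{Lip}(\sigma_{j,\ell})^2)^{1/2}\le(1-d_\ell)^{1/2}$. Lemma 2, applied to the values $f(\boldsymbol x_m)$, gives $P\le CM^4\mathrm{Lip}(f)$. Therefore
$$
\sum_\ell d_\ell\le C\log M. \tag{4}
$$

Let $r\ge2$ be the least integer with $(r-1)^{r-1}>24\Gamma$, so that $r\le C\log\gamma/\log\log\gamma$. Fix a small $\theta=\theta(\beta)>0$. Consider $r+1$ consecutive layers of total defect at most $\theta$, and renumber them $1,\dots,r+1$. We shall prove that layer $r$ is thin.

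*Step 3: The data are close to a curve.* In these layers, $\sigma_{1,\ell}'$ has constant sign and modulus at least $1-Cd_\ell$. By Lemma 3, the weight between the leaders of layers $\ell$ and $\ell+1$ has modulus at least $1-d_\ell-d_{\ell+1}$.

Feed layer 1 with the line $\xi\mapsto\boldsymbol v_0(\boldsymbol x_1)+\xi\mathbf u_{1,1}$, and denote the resulting signals by $z_{j,\ell}[\xi]$ and $\boldsymbol v_\ell[\xi]$. Their increments satisfy
$$
|\Delta z_{1,\ell+1}|\ge(1-Cd_\ell-Cd_{\ell+1})|\Delta z_{1,\ell}|-t_\ell|\Delta\xi|.
$$
Thus $z_{1,r}[\cdot]$ is a bijection of $\mathbb R$ whose slope has modulus in $[\frac12,1]$. Lemma 1 also gives $V(z_{j,r}[\cdot])\le\prod_\ell(1+Cd_\ell)\le2$. Inverting $z_{1,r}[\cdot]$, we obtain
$$
z_{j,r}[\xi]=h_j(z_{1,r}[\xi]),\qquad\|h_j\|\le C. \tag{5}
$$

For each $m$, choose $\xi_m$ with $z_{1,r}[\xi_m]=z_{1,r}(\boldsymbol x_m)$. All layers are 1-Lipschitz, so $|\xi_m|\le4$ and $|\boldsymbol v_0(\boldsymbol x_m)-\boldsymbol v_0[\xi_m]|\le6$.

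Let $A_\ell$ and $B_\ell$ be the norms of the leader and side components of $\boldsymbol v_\ell(\boldsymbol x_m)-\boldsymbol v_\ell[\xi_m]$. If $A_\ell>B_\ell$, then $|\mathbf u_{1,\ell+1}^\perp|\le\sqrt\theta$ yields
$$
A_{\ell+1}\ge A_\ell/2>2\theta A_\ell\ge B_{\ell+1}.
$$
The inequality would persist up to layer $r$, where $A_r=0$. Hence $A_\ell\le B_\ell$ for $1\le\ell\le r$, and layer $\ell$ multiplies the distance between the two signals by at most $2t_\ell$. By the arithmetic–geometric mean inequality, with $t=t_r$,
$$
|\boldsymbol v_r(\boldsymbol x_m)-\boldsymbol v_r[\xi_m]|\le12\,t\,(r-1)^{-(r-1)}. \tag{6}
$$

*Step 4: Removal of the side neurons.* On the curve, neuron $j$ of layer $r+1$ receives $g_j(z_{1,r})$. By (5),
$$
g_j=\kappa_j\sigma_{1,r}+e_j,\qquad\|e_j\|\le Ct\,|\mathbf u_{j,r+1}^\perp|,
$$
where $\kappa_j$ is its weight on the leader.

Turn layer $r$ into the wire with output $z_{1,r}$. Let every neuron of layer $r+1$ read that wire, with the new activation $\sigma_{j,r+1}\circ g_j$. Lemma 1 bounds the new costs:

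- For $j=1$, the function $g_1$ is monotone, so the cost is multiplied by at most $1-t+C\sqrt\theta\,t$.
- For $j>1$ with $g_j$ monotone, the factor is at most $1+Ct$.
- If $g_j$ is not monotone, then $|\kappa_j|\le Ct$, and the factor is at most $Ct\le1$.

For small $\theta$, the new layer therefore costs at most
$$
(1-t_{r+1})(1-t+C\sqrt\theta\,t)+t_{r+1}(1+Ct)\le1-t/2 .
$$
The values of $F$ on the data move by no more than the right-hand side of (6). Inequality (3) then reads $t/2\le12\Gamma t(r-1)^{-(r-1)}$, which forces $t=0$.

*Step 5: Counting.* By (4), at most $C(r+1)\log M$ windows of length $r+1$ have defect above $\theta$. Allowing for the two ends of the network, there are at most $Cr\log M$ wide layers. There are also at most $C\log M$ layers with $d_\ell>\theta$.

Any other layer that is not a wire is thin and has a monotone, non-affine activation. Suppose that the next layer that is not a wire were also thin. Moving the first activation into the second would preserve $f$ and strictly decrease $P$, by (2). Hence that next layer is wide or does not exist. The remaining layers thus outnumber the wide ones by at most one. ∎

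When $\Lambda/\lambda$ is polynomial in $M$, the bound is $O(\log^2M/\log\log M)$. This order is attained.

**Theorem 5 (Sharpness).** *There are $\beta_0,c_0>0$ such that, for every $\beta\le\beta_0$ and all sufficiently large $M$, some 1-Lipschitz function $f^*:[0,1]\to\mathbb R$ has the following property. Take $x_m=m/M$, $y_m=f^*(x_m)$, the absolute-error loss, $\lambda=M^{-3}$, and the descriptor $(1,2,\dots,2,1)$ with $\log^2M\le L\le M$. Then every minimizer of (1) has effective depth at least $c_0\log^2M/\log\log M$.*

The proof is in Appendices B and C. The target is a slightly perturbed sawtooth that forces about $\log M$ folds. After each fold, a faint side neuron remembers from which half a point came, and slides the two halves against each other so that they share knots. This memory lasts for about $\log M/\log\log M$ layers, and each relative displacement needs its own layer.

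## 3. Interpretation and discussion

### 3.1 The infinite-depth optimum is reached at finite depth

Consider case (ii) with a fixed hidden width. Let $D$ be the bound of Theorem 4, and let $P_L$ be the least product at depth $L$. Wires can be appended, and hidden wires deleted, without increasing $P$. Thus $P_L=P_{L-1}$ for $L\ge D+2$.

Beyond this depth, the least penalty equals $LP_\infty^{1/L}$ exactly, and all optimal networks are optimal shallower networks padded with wires. This is an exact counterpart of Jacot's (2023) large-depth expansion for weight decay.

### 3.2 A threshold at $\beta=1/2$

**Proposition 6.** *Let $N_0=1$, with arbitrary hidden widths. If $\beta>1/2$, then every minimizer of (1) and every least-penalty interpolant has effective depth at most one. If $\beta<1/2$, then there are $2^n+1$ data points whose least-penalty interpolants have effective depth at least $n/C$ whenever $L\ge n$.*

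**Proof.** For $\beta>1/2$, inequality (2) and Cauchy–Schwarz give
$$
\|f\|\le\prod_\ell\Big(\sum_j\|\sigma_{j,\ell}\|^2\Big)^{1/2}\le P .
$$
A single neuron followed by wires achieves $P=\|f\|$, so all layers are thin. Two non-affine layers could be merged with a strict gain, again by (2).

For $\beta<1/2$, sample the vertices of a sawtooth with $2^n$ pieces of slope $\pm1$. It is a composition of $n$ shifted absolute values, so $P\le(1+2\beta)^n$. Any interpolant has $V(f)\ge2^n$. Now $V(\sigma)\le\|\sigma\|/(2\beta)$ in general, and $V(\sigma)=\|\sigma\|$ for affine $\sigma$. Hence effective depth $D$ implies $2^n\le(2\beta)^{-D}(1+2\beta)^n$. ∎

The first part parallels the univariate depth saturation that Nakhleh and Nowak (2026) prove, up to constants, for the path norm. The second uses the sawtooth of Telgarsky (2016).

### 3.3 Link with existing techniques

Step 2 is the counting argument of Golowich et al. (2018). Step 3 uses the invariant-cone argument of hyperbolic dynamics. The conclusion becomes exact because the error (6) is proportional to the very cost $t$ that Step 4 saves.

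Lemma 3 is a rescaling argument of the usual balancedness type. Lemma 1 and inequality (7) below belong to the composition estimates studied by Bourdaud et al. (2006).

### 3.4 Limitations

The results concern global minimizers with scalar output. The proofs use the dilation covariance of $\|\cdot\|$, so they do not cover the term $|\sigma(0)|+|\sigma(1)|$ of Aziznejad et al. (2020). Sharpness is proved only for small fixed $\beta$. For $\beta\ge1/2$ and multivariate data, the true order remains open.

## 4. Conclusion

Once slopes are charged, the deep-spline penalty does suppress unnecessary layers. However large the prescribed network, a minimizer uses polylogarithmically many layers on polynomially conditioned problems. For small $\beta$, the worst case is $\Theta(\log^2M/\log\log M)$.

## Appendix A. Proofs of the supporting lemmas

**Lemma 1.** By mollification and lower semicontinuity, we may take $\sigma$ and $g$ smooth. Then
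$$
\mathrm{TV}(\sigma\circ g)\le\mathrm{Lip}(\sigma)\mathrm{TV}(g)+\int|\sigma''(g)|\,g'^2 .
$$
On an interval $I$ where $g$ is monotone, the integral is at most $\mathrm{TV}(\sigma)\sup_I|g'|$. This settles the monotone case.

In general, sum over the components $I$ of $\{g'\ne0\}$. Since $g'$ vanishes at their finite endpoints, $2\sum_I\sup_I|g'|\le\mathrm{TV}(g)+2\,\mathrm{Lip}(g)$. The consequences follow by expanding the products. ∎

**Lemma 2.** Let $\boldsymbol G$ be a standard Gaussian vector in the span of the differences $\boldsymbol e=\boldsymbol x_m-\boldsymbol x_{m'}$. Each event $|\boldsymbol G^T\boldsymbol e|<M^{-2}|\boldsymbol e|$ has probability at most $M^{-2}$, and $|\boldsymbol G|>2\sqrt M$ has probability at most $1/4$. Hence some unit vector $\mathbf u$ satisfies $|\mathbf u^T\boldsymbol e|\ge|\boldsymbol e|/(2M^3)$ for all pairs.

The linear interpolant of $(\mathbf u^T\boldsymbol x_m,y_m)$ has fewer than $M$ knots and slopes at most $2M^3\Lambda$ in modulus. Follow it by wires. ∎

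**Lemma 3.** Multiply the side activations of layer $\ell-1$ by $\xi>0$, divide their outgoing weights by $\xi$, and absorb the new row norms into the activations of layer $\ell$. This preserves $f$ and multiplies $P$ by
$$
\big(1+(\xi-1)t_{\ell-1}\big)\sum_j\frac{\|\sigma_{j,\ell}\|}{c_\ell}\Big(1+(\xi^{-2}-1)|\mathbf u_{j,\ell}^\perp|^2\Big)^{1/2}.
$$
The derivative vanishes at $\xi=1$, which gives $t_{\ell-1}\ge(1-t_\ell)|\mathbf u_{1,\ell}^\perp|^2$. ∎

## Appendix B. Rigidity of the sawtooth

From now on, the descriptor is $(1,2,\dots,2,1)$ and the activations have finitely many knots. We write $f=A\tilde f$, where $A>0$ and every leader of $\tilde f$ has Lipschitz constant 1. Put $\tau_\ell=\mathrm{TV}(\sigma_{1,\ell})$ and $T_\ell=\|\sigma_{2,\ell}\|$, so that
$$
P=A\prod_\ell(1+\beta\tau_\ell+T_\ell).
$$
Constants $C$ are now absolute, while $O(\cdot)$ may depend on $\beta$.

**Lemma 7.** *Let $\beta$ be small, and let $\delta$ be small in terms of $\beta$. Suppose that $P$ is minimal as in Lemma 3, that $P\le(1+2\beta)^ne^\delta$, and that $f'$ has alternating signs and modulus at least $1-\delta$ at $2^n$ points of $[0,1]$. Then*
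$$
|A-1|+\sum_\ell\big(T_\ell+\mathrm{dist}(\tau_\ell,\{0,2\})\big)=O(\delta),
$$
*and exactly $n$ layers, called folds, have $\tau_\ell$ near 2.*

**Proof.** *(i) Quadratic variation.* Consider step functions on $[0,1]$, extended by zero, and ignore their values at jumps. Set
$$
\|a\|_*=\sup_{x_1<x_2<\cdots}\Big(\sum_i|a(x_{i+1})-a(x_i)|^2\Big)^{1/2}.
$$
A *lap* of $a$ is a maximal interval on which $a>0$ or $a<0$. Let $H(a)$ be the $\ell_2$-norm of the peaks of $|a|$ over its laps. Then $H(a)\le\|a\|_*$.

If $a=wz'$ with $w\ge0$, and $\phi$ has quadratic variation $V_2(\phi)$ on $\mathbb R$, then
$$
\|\phi(z)a\|_*\le\sup|\phi|\,\|a\|_*+2V_2(\phi)H(a). \tag{7}
$$
Indeed, split each increment as $\phi_{i+1}(a_{i+1}-a_i)+a_i(\phi_{i+1}-\phi_i)$. The function $z$ is monotone on each lap, and at most one increment leaves that lap.

The quantity $[a,b]=\|a_+b\|_*+\|a_-b\|_*$ is a seminorm in $b$. It satisfies $\|\,|a|b\,\|_*\le[a,b]\le2[b,a]$. If $\Psi$ is Lipschitz and positively homogeneous, then $[a,\Psi(b,b')]\le\mathrm{Lip}(\Psi)([a,b]+[a,b'])$. Moreover,
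$$
\big\|(a+b)|a+b|-a|a|\big\|_*\le C([b,a]+[b,b]), \tag{8}
$$
because the function on the left equals $\Psi(ab_+,b_+^2)-\Psi(-ab_-,b_-^2)$. Here $\Psi$ is the Lipschitz function given by $\Psi(x,y)=y+2x+2x^2/y$ for $-y<x<0$, and by $|2x+y|$ elsewhere on $y\ge0$.

*(ii) One layer.* Let $(g,h)$ and $(g^+,h^+)$ be the derivatives of the leader and side outputs before and after a layer. Define $\tilde g=\mathrm{sgn}(g)(|g|-2|h|)_+$ and
$$
U=H(\tilde g|\tilde g|),\qquad X=\|g|g|\|_*,\qquad Y=[h,g]+[h,h].
$$
The leader's input $z$ has derivative $z'=u_1g+u_2h$. Put
$$
l=\mathrm{Lip}(\sigma_2)\le\min(T,1),\qquad\varepsilon=4T/\sqrt\beta,\qquad\kappa=1+\tau+\varepsilon.
$$
Since $V_2(\sigma_2')^2\le2l\,\mathrm{TV}(\sigma_2)\le 2T^2/\beta$, inequality (7) gives, for every $a$,
$$
[a,g^+]\le(1+2\tau)([a,g]+[a,h]),\qquad[a,h^+]\le\varepsilon([a,g]+[a,h]). \tag{9}
$$
As $[g,g]\le2X$, it follows that
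$$
Y^+\le C\kappa\varepsilon(X+Y). \tag{10}
$$

Assume first that $|u_1|\ge3/4$. On each lap of $\tilde g$, the function $z'$ has constant sign and $|z'|\ge|g|/4$. Everywhere, $|z'|\le|\tilde g|+3|h|$, so $z'^2\le\tilde g^2+6|z'h|$. Evaluating at the peaks of $z'$ gives $H(z'|z'|)\le U+6Y$. Now (7) with $\phi=\sigma_1'|\sigma_1'|$, together with (8), yields
$$
X^+\le X+4\tau U+C\kappa Y. \tag{11}
$$

Next, let $J$ range over the maximal intervals on which $\sigma_1'>12l$ or $\sigma_1'<-12l$. Put $b_J=\max_J|\sigma_1'|-12l\in(0,1]$. The variation of $\sigma_1'$ between consecutive peaks is at least $b_J+b_{J'}$, whence
$$
\sum_Jb_J\le W(\tau):=\max\big(1,\min(\tau,1+\tau/2)\big).
$$
If $I$ is a lap of $\tilde g$, then $|g^+|>3l|g|\ge2|h^+|$ on the interval $I\cap z^{-1}(J)$. This interval therefore lies in a single lap of $\tilde g^+$.

With $\psi=(|\sigma_1'(z)|-12l)_+|\tilde g|$, we have $|\tilde g^+|\le\psi+12l|g|+3|h|$, and so
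$$
(\tilde g^+)^2\le\psi^2+2|\tilde g^+|(12l|g|+3|h|).
$$
Evaluating at the peaks of $\tilde g^+$ and using (9), we obtain
$$
U^+\le W(\tau)^{1/2}U+C\kappa(lX+Y). \tag{12}
$$

Let $\mu(\tau)=\max(W(\tau)^{1/2},1+\tau/10)$, so that $\kappa\le10\mu(1+\varepsilon)$. For a large absolute constant $K$, inequalities (10)–(12) show that $\Phi=\max(U,X/40)+KY$ obeys
$$
\Phi^+\le\mu(\tau)(1+C\varepsilon)^2\Phi .
$$

If $|u_1|<3/4$, the same bound holds with an extra factor $C$, since $X^+\le C\kappa(X+Y)$ and $U^+\le C(X^++Y^+)$. In this case, Lemma 3 gives $T_{\ell-1}+T_\ell\ge7/16$. The extra factor is thus at most $(1+C\varepsilon_{\ell-1})(1+C\varepsilon_\ell)$.

*(iii) All layers.* Initially, $(g,h)=(1,0)$ and $\Phi=1$. At the output, $U^2\ge2^n(1-\delta)^4A^{-4}$. Combining this with the Lipschitz bound of each layer gives
$$
2^n(1-\delta)^4\le A^4\prod_\ell\mu(\tau_\ell)^2(1+C\varepsilon_\ell)^8,\qquad1-\delta\le A\prod_\ell(1+l_\ell^2)^{1/2}. \tag{13}
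$$
Let $p=\log2/\log(1+2\beta)$. Multiply the first inequality by the $(p-4)$th power of the second, and use $P^p\le2^ne^{p\delta}$. This gives $\sum_\ell S_\ell\le3p\delta$, where
$$
S=p\log\frac{1+\beta\tau+T}{\sqrt{1+l^2}}-2\log\mu(\tau)-8\log(1+C\varepsilon).
$$

If $\beta\tau>0.1$, put $y=\beta\tau+T$. The fraction is at least $1+y/3$, so $S\ge(p-10)\log(1+y/3)-10\log(C/\beta)\ge1$ for small $\beta$.

If $\beta\tau\le0.1$, the square of the fraction is at least $(1+\beta\tau)^2(1+0.8T)$. Since $p\gg\beta^{-1/2}$, we get
$$
S\ge\log\frac{G(\tau)}{\mu(\tau)^2}+\frac p4\log(1+0.8T),\qquad G(\tau)=(1+\beta\tau)^p .
$$
For small $\beta$, the convex function $G$ satisfies $G(\tau)\ge(1+0.17\tau)^2$, $G(2)=2$, and $0.6\le G'(2)\le0.7$. It therefore exceeds $\mu^2$ except at $0$ and $2$, with a linear margin at both points.

In all cases, $S\ge C^{-1}\min(1,T+\mathrm{dist}(\tau,\{0,2\}))$. This proves the bound on the sum in the lemma.

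If there are $n'$ folds, then $1-O(\delta)\le A\le(1+2\beta)^{n-n'}e^{O(\delta)}$, so $n'\le n$. Moreover, (13) gives $2^{n-n'}\le A^4e^{O(\delta)}$. Since $(1+2\beta)^4<2$, we conclude that $n'=n$ and $A=1+O(\delta)$. ∎

## Appendix C. Proof of Theorem 5

Fix $\beta<1/200$ for which Lemma 7 holds, and let $n\to\infty$. Here, a lap of a continuous function is a maximal interval of monotonicity.

### C.1 The target

Let $d=\lceil\log_2(n+3)\rceil$ and $\varsigma=0.1\cdot3^{-2d-4}$. Set
$$
k=\Big\lfloor\frac n{\log n}\Big\rfloor,\quad\rho=\frac\varsigma n,\quad\alpha=\Big(\frac\rho n\Big)^{12},\quad\delta=nk\alpha,\quad t=\alpha^2,\quad h=\frac{t^{k+2}}{4^nk},\quad\nu=8^{-n}h .
$$
All these numbers are at least $2^{-O(n)}$. We shall use
$$
\delta=o(\rho),\qquad n^2\delta^{3/2}+n\delta^2/\rho=o(\alpha),\qquad3^nk^2h=o(\delta).
$$

For a point $a\approx1/6$ chosen below and $b\in\{0,1\}$, define the nested intervals
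$$
I_j^b=[a-kjh,\ a+\rho+kjh]-bjh,\qquad j=1,\dots,k.
$$
Let $D_b=\sum_j\mathbf 1_{I_j^b}$ and $Q_b(w)=\int_0^w(1-\alpha)^{D_b}$. Then $Q_b(1)=1-\varepsilon_0$, where $\varepsilon_0=O(k\alpha)$ depends on neither $a$ nor $b$.

Put $s=2/(1-\varepsilon_0)$ and $\Theta_b=\min(sQ_b,2-sQ_b)$. These two perturbed tent maps agree outside the intervals $I_j^b$, differ by $O(k^2h)$ everywhere, and turn at the same point $c=\frac12+O(\delta)$. Define
$$
w_0=x,\quad b_0=0,\quad w_{i+1}=\Theta_{b_i}(w_i),\quad b_{i+1}=\mathbf 1_{w_i>c},\quad f^*=s^{-n}w_n .
$$
Each $w_i$ is continuous and has $2^i$ laps, each mapped onto $[0,1]$ with $|w_i'|=2^i(1+O(\delta))$. Moreover,
$$
|{f^*}'|=(1-\alpha)^D=1-\alpha D+O(\delta^2),\qquad D=\sum_{i<n}D_{b_i}(w_i). \tag{14}
$$

It remains to choose $a$. To the right of the intervals $I_j^b$, the inverse branches of $\Theta_b$ are $\mathsf L(w)=\varepsilon_0+w/s$ and $\mathsf R(w)=1-w/s$. Take a cyclic binary word containing every word of length $d$ exactly once (a de Bruijn word). Substitute $0\to\mathsf{RR}$ and $1\to\mathsf{RL}$, and start reading at an occurrence of $\mathsf{LR}^{20}$. Let $p_1,p_2,\dots$ be the periodic orbit with this itinerary.

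Since $\mathsf{LL}$ never occurs,
$$
p_i\in[0.24,0.44]\cup[0.56,0.88]. \tag{15}
$$
Two distinct shifts of the word differ within $2d+4$ letters. For an even relative shift, this is the de Bruijn property. For an odd one, it holds because the letters $\mathsf L$ occupy positions of a single parity. Hence $p_1,\dots,p_{n+3}$ are $\varsigma$-separated. We take $a=p_1/s$, which is within $10^{-3}$ of $1/6$.

### C.2 A reference network

We compute $f^*$ in $n$ stages of $k+1$ layers. In units of $s^{-i}$, stage $i$ starts with leader output $w_i$ and side output $tG$, where $G=b_i\min(1,5(1-w_i))$.

For $j=1,\dots,k$, let $\psi_j$ fix $0$ and have slope $1-\alpha$ on $\psi_{j-1}\circ\dots\circ\psi_1(I_j^0)$ and slope $1$ elsewhere. In layer $j$, the leader applies $\psi_j$ to the previous leader output plus $hG$. The side neuron multiplies its signal by $t$.

After $k$ layers, the leader output is $Q_{b_i}(w_i)+khG$. If $G=b_i$, this follows by induction on $j$, since the accumulated shift $jhb_i$ matches the displacement of $I_j^{b_i}$. Otherwise $w_i>0.8$, where every $\psi_j$ is a translation.

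The last layer of the stage subtracts $khG$. Its leader then applies a tent with slopes $\pm1$, and its side neuron forms the next gate at cost $O(t)$. Every leader reads the side neuron with a weight of modulus at most $kh/t^{k+1}\le t$. After normalizing the rows and padding with wires, we get
$$
P^*\le(1+2\beta)^n\exp\big(2\beta\delta+o(\delta)\big). \tag{16}
$$

Take $n=\lfloor c_1\log M\rfloor$ with a small absolute constant $c_1$, and let $f$ minimize (1). Interpolating its activations does not increase the effective depth, so we may assume that they have finitely many knots.

Comparison with the reference network gives $P\le P^*$ and $|f(x_m)-y_m|\le2\lambda LM\le2/M$. Since $\mathrm{Lip}(f)\le P^*$, the choice of $c_1$ ensures that
$$
\sup_{[0,1]}|f-f^*|\le\nu\alpha^2. \tag{17}
$$
In particular, Lemma 7 applies with $2\delta$. The *level* of a layer is the number of folds strictly before it, and $z_\ell$ denotes the input of its leader.

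### C.3 Geometry of the minimizer

Divide the laps of $f^*$ into segments with lengths in $[\nu,2\nu]$. Any block of consecutive layers is $(1+O(\delta))$-Lipschitz, and side outputs are $O(\delta)$-Lipschitz. By (14) and (17), the input and output of every leader therefore have mean slope $\pm1+O(\delta)$ on every segment.

A layer that is not a fold preserves the maximal runs of segments of equal sign. A fold has $\tau_\ell<3$, so it cuts each run at most once. Since $n$ folds produce $2^n$ runs, each fold doubles their number. The runs at level $i$ are thus the laps of $w_i$, and the next fold cuts them where $w_i=c$.

The two segments adjacent to one cut use up $2-O(\delta)$ of the variation of that fold. Outside a *tip* interval of length $O(\nu)$, its slope is consequently $\pm1+O(\delta)$, with total variation $O(\delta)$ on the two sides. All of its cuts are mapped to within $O(\nu)$ of the tip.

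It follows that each layer of level $i$ has a coordinate $\zeta_\ell=\pm s^iz_\ell+\text{const}$ such that
$$
\zeta_\ell=w_i+O(\delta),\qquad\Delta\zeta_\ell=(1+O(\delta))\Delta w_i\ \text{ on every segment}. \tag{18}
$$
For a fold, this holds because all its cuts have the same image up to $O(\nu)$. Its leader output is then $\pm s^{-i-1}(w_{i+1}+O(\delta))+\text{const}$, and its side neuron contracts oscillations by a factor $O(\delta)$. By induction, the signals entering level $i$ have diameter $O(s^{-i})$. Up to sign and translation, each further layer alters the leader's signal by $O((\tau_\ell+T_{\ell-1}+T_\ell)s^{-i})$, by Lemma 3. Summing these errors proves (18) for the other layers.

Let $q_\ell=1-|\sigma_{1,\ell}'|$, regarded as a function of $\zeta_\ell$ and redefined as zero on the tip. Then $q_\ell\ge0$ and $\sum_\ell(\sup q_\ell+\mathrm{Var}\,q_\ell)=O(n\delta)$.

By Lemma 3, the side neurons contribute $O(\sqrt\delta\sum_\ell T_\ell)=O(\delta^{3/2})$ to $f'$. Outside $O(\nu)$-neighborhoods of the turning points, $f'$ has the sign of ${f^*}'$, and
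$$
|f'|=1+\chi-\sum_\ell q_\ell(\zeta_\ell)+o(\alpha).
$$
Here, $1+\chi\le A$ is the product of $A$ and the moduli of the weights between leaders, and $\chi=O(\delta)$. We integrate lap by lap and use (14) and (17). Uniformly over intervals $X$ of length at least $2^{-n}h/20$, the averages $\langle\cdot\rangle_X$ satisfy
$$
\sum_\ell\langle q_\ell(\zeta_\ell)\rangle_X=\chi+\alpha\langle D\rangle_X+o(\alpha). \tag{19}
$$

### C.4 The available variation

Let $\bar q_\ell=\langle q_\ell(\zeta_\ell)\rangle_{[0,1]}$. By (19), $0\le\sum_\ell\bar q_\ell=\chi+o(\delta)$.

Let $\omega_\ell$ be the variation of $q_\ell$ outside $[0.47,0.53]$. If $\ell$ is not a fold, then $\tau_\ell\ge\omega_\ell$. For a fold, each of $[0.47,0.49]$ and $[0.51,0.53]$ contains a point where $q_\ell\le100\bar q_\ell$, so $\tau_\ell\ge2-200\bar q_\ell+\omega_\ell$. With $\beta'=\beta/(1+2\beta)$, expanding the logarithms gives
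$$
\log P\ge n\log(1+2\beta)+(1-200\beta')\chi+\beta'\sum_\ell\omega_\ell-o(\delta).
$$
Comparison with (16) yields
$$
\sum_\ell\omega_\ell\le(2+4\beta+o(1))\delta\le2.1\,nk\alpha. \tag{20}
$$

### C.5 The required variation

Fix $1\le i<n$. Call the first two laps of $w_i$ lap 0 and lap 1; on them, $b_i=0$ and $b_i=1$, respectively. For $x$ in lap 0, its *mirror* $x^*$ is the other point of that lap with the same value of $w_{i+1}$. We define three sets:

- $\mathcal L_i$ consists of the points of laps 0 and 1 with $|w_i-a|\le\rho/3$, and the mirrors of those in lap 0.
- $\mathcal R_i$ consists of the points of lap 0 with $|w_i-a-\rho|\le\rho/3$, and their mirrors.
- $\mathcal Z_i$ consists of the points of laps 0 and 1 with $|w_i-a|\le2k^2h$.

Write $\omega_\ell(S)$ for the variation of $q_\ell$ on $\zeta_\ell(S)$, and put
$$
\Omega_i^L=\sum_{\text{level}\le i}\omega_\ell(\mathcal L_i),\qquad\Omega_i^R=\sum_{\text{level}\le i}\omega_\ell(\mathcal R_i),\qquad\Omega_i^Z=\sum_{\text{level}>i}\omega_\ell(\mathcal Z_i).
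$$

*No variation is counted twice.* Fix a layer of level $i'$. The sets $\mathcal L_{i'}$ and $\mathcal R_{i'}$ have disjoint images near $1/6$ and $5/6$, by (18).

For $i>i'$, the sets $\mathcal L_i$ and $\mathcal R_i$ lie in the first lap of $w_{i'}$, with gaps much larger than $\nu$. Their images are thus disjoint, and lie near $2^{i'-i}\{1,5,11\}/6$. In particular, $D_{b_{i'}}(w_{i'})$ vanishes on them.

For $i<i'$, the image of $\mathcal Z_i$ is within $O(\delta)$ of $p_{i'-i}$, so these images are mutually disjoint. By (15), they could meet the previous ones only near $5/6$ or $5/12$. One or two further iterations would then bring the orbit within $O(\rho)$ of $p_1$, contradicting its separation.

All the images avoid $[0.47,0.53]$. Hence
$$
\sum_i(\Omega_i^L+\Omega_i^R+\Omega_i^Z)\le\sum_\ell\omega_\ell. \tag{21}
$$

*Coarse test.* For $e\in\{a,a+\rho\}$, let $X_\pm$ be the intervals of lap 0 on which $\pm(w_i-e)\in[\rho/6,\rho/3]$. Apply (19) in the combination
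$$
\langle\cdot\rangle_{X_+}-\langle\cdot\rangle_{X_-}-\langle\cdot\rangle_{X_+^*}+\langle\cdot\rangle_{X_-^*}.
$$
The mirror map is affine on $X_\pm$. At every level $i'>i$, we have $|w_{i'}(x)-w_{i'}(x^*)|=O(3^nk^2h)$. Thus $\zeta_\ell(x)$ and $\zeta_\ell(x^*)$ are both within $O(\delta)$ of $w_{i'}(x)$.

For $x$ uniform on $X_\pm$, the variable $w_{i'}(x)$ has density $O(1/\rho)$. A given jump of $q_\ell$ therefore separates the two values with probability $O(\delta/\rho)$. In total, the levels above $i$ contribute $O(n\delta^2/\rho)=o(\alpha)$. The same estimate applies to the terms of $\alpha D$ with index above $i$.

The term of index $i$ contributes $\pm k\alpha$, and the earlier terms vanish. It follows that
$$
\Omega_i^L,\ \Omega_i^R\ge k\alpha-o(\alpha). \tag{22}
$$

*Fine test.* Consider the $2k$ cells
$$
C_{b,j}=\{x\text{ in lap }b:\ |w_i-a+(k+b)jh|\le h/10\},\qquad b\in\{0,1\},\ 1\le j\le k.
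$$
The function $D$ is constant on each half of a cell and jumps by one at its center. By (19), $\sum_\ell\omega_\ell(C_{b,j})\ge\alpha-o(\alpha)$.

At levels below $i$, all cells have disjoint images. At levels above $i$, cells with the same $b$ have disjoint images, because they lie in one lap of $f^*$.

At level $i$, (18) gives $\zeta_\ell=w_i+\text{const}_b+o(h)$ on the part of $\mathcal Z_i$ in lap $b$. The images of $C_{0,j}$ and $C_{1,j'}$ can therefore meet for only one value of the integer $kj-(k+1)j'$. That value determines $(j,j')$. **Each layer of level $i$ thus aligns at most one pair of cells.**

Let $K_i$ be the number of layers of level $i$ whose leader is not affine. The other layers have $q_\ell=0$. Discard the at most $2K_i$ aligned cells and sum over the rest:
$$
\Omega_i^L+2\Omega_i^Z\ge(2k-2K_i)\alpha-o(k\alpha). \tag{23}
$$

Together, (22) and (23) give
$$
\Omega_i^L+\Omega_i^R+\Omega_i^Z\ge(2.5k-K_i)\alpha-o(k\alpha).
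$$
Summing over $i$ and using (20) and (21), we find that $\sum_iK_i\ge0.3\,nk$ for large $n$. None of these layers is a wire, and $nk$ is of order $\log^2M/\log\log M$. ∎
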